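# A SHORT PROOF OF THE COORDINATION–STABILITY TRADE-OFF ON A CYCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When random binary decisions with prescribed probabilities must agree along the edges of a graph, their weighted totals can be forced to fluctuate. Anonymous (2026) showed that on a cycle the least worst-case variance compatible with maximal agreement lies between $\Psi/40$ and $2\Psi$, for an explicit score $\Psi$. We give a shorter proof, which also improves $1/40$ to $1/16$. The proof cuts the cycle into two paths of equal log-odds length. Markov chains on these paths have the same endpoint distribution, so they can be glued, and the parallelogram law then gives the upper bound. The lower bound follows from a telescoping sum of conditional probabilities and one average over random signs. With one further counting lemma we also recover the separation between two placements of the same probabilities, over its full parameter range and with no loss in any constant.

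## 1 INTRODUCTION

A randomized policy, such as an equalized-odds classifier (Hardt et al., 2016) or a school lottery (Ashlagi & Shi, 2014), prescribes a probability for each decision. The dependence among the decisions remains to be chosen. Sharing randomness helps related individuals receive the same outcome, but it also raises the variance of totals.

Anonymous (2026) quantified this conflict on a cycle in two theorems. The first determines, up to constants and for arbitrary probabilities, the variance that must be paid when every edge agrees as often as its marginals allow. The second shows that two placements with identical local counts can have very different costs, even when some extra disagreement is permitted. The original proofs, which are the only ones we know, use two constructions designed for the cycle. One is a system of random maps conditioned to have a unique fixed point, and the other is a thinned random independent set. The lower bounds use three separate partition arguments.

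The aim of this paper is to prove both theorems with less machinery. On a path, a Markov chain is a good implementation, and the obstacle on a cycle is that the chain must close up. This obstacle disappears if the cycle is cut at two antipodal points, because the chains on the two halves then have the same joint distribution at the cuts.

We make three contributions. First, we prove the upper bound of the first theorem by gluing the two chains, without computing any covariance between the halves. Second, we prove its lower bound from a correlation inequality that is linear in the distance, with no division into cells (Section 3.1). Third, we obtain both lower bounds of the second theorem from one lemma and dispense with its independent-set construction (Section 3.2). Section 4 compares the arguments step by step. The appendix contains complete proofs and assumes no result of the original paper.

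## 2 Implementations and their aggregates

We use the model of Anonymous (2026), writing $\varepsilon$ for the excess budget. The cycle has vertex set $V=\{1,\dots,n\}$ with $n\ge3$, and edges $(i,i+1)$, where $n+1$ means $1$. Fix $\mathbf p\in(0,1)^n$ and put

$$q_i=1-p_i,\qquad v_i=p_iq_i,\qquad \sigma_i=\sqrt{v_i},\qquad s^2=\sum_i v_i .$$

An *implementation* is a distribution of $Z\in\{0,1\}^n$ with $\mathbb EZ_i=p_i$.

**Definition 1 (Excess).** The excess of an edge $ij$ is $\mathbb P(Z_i\ne Z_j)-|p_i-p_j|$. The excess of an implementation is the average over the $n$ edges.

If $p_i\le p_j$, the excess of $ij$ equals $2\mathbb P(Z_i=1,Z_j=0)$. It vanishes exactly when $Z_i\le Z_j$ almost surely, and the pair is then called *nested*. A nested pair has covariance $p_iq_j$. In terms of the log odds $\eta_i=\log(p_i/q_i)$, this gives

$$\operatorname{Corr}(Z_i,Z_j)=\sqrt{\frac{p_iq_j}{q_ip_j}}=e^{-|\eta_i-\eta_j|/2}. \tag{1}$$

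Accordingly, edge $(i,i+1)$ is given the *length* $\ell_i=|\eta_{i+1}-\eta_i|/2$.

**Definition 2 (Stability and frontier).** For $S\subseteq V$, let

$$M(S)=\max_{a\in\{-1,1\}^S}\operatorname{Var}\Big(\sum_{i\in S}a_iZ_i\Big),\qquad \Lambda=\frac{M(V)}{s^2}.$$

The frontier $K(\varepsilon)$ is the minimum of $\Lambda$ over implementations with excess at most $\varepsilon$.

By convexity, allowing all coefficients in $[-1,1]$ gives the same maximum. For disjoint $S$ and $T$, the parallelogram law yields

$$M(S)+M(T)\ \le\ M(S\cup T)\ \le\ 2M(S)+2M(T), \tag{2}$$

with equality on the left when the two groups of decisions are independent. The Cauchy–Schwarz inequality yields

$$M(S)\le |S|\sum_{i\in S}v_i. \tag{3}$$

In particular, $1\le\Lambda\le n$. Appendix A checks these facts.

## 3 Why two paths suffice

By (2), the dependence between two groups of decisions affects $\Lambda$ by at most a factor of two. We first use this to settle zero excess, and then turn to positive budgets.

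### 3.1 The score at zero excess

**Definition 3 (Score).** Let $d(i,j)$ be the length of the shorter arc between $i$ and $j$. The coordination-cost score is

$$\Psi=\frac1{s^2}\sum_{i,j\in V}\sigma_i\sigma_j\,e^{-d(i,j)}.$$

**Theorem 1 (Zero-excess cost).** *For every $n\ge3$ and every $\mathbf p\in(0,1)^n$,*

$$\max\{1,\Psi/16\}\ \le\ K(0)\ \le\ \min\{n,2\Psi\}.$$

This is Theorem 1 of Anonymous (2026) with $16$ in place of $40$. Along a nested path, a Markov chain has correlation $e^{-x}$ at distance $x$, and no implementation has correlation below $1-2x$. The second fact implies that the chain is optimal on a path up to a factor of eight. Passing from two half-cycles to the cycle costs a factor of two in each direction. Appendix B.1 treats paths, and Appendix B.2 proves the theorem, including its extension to probabilities equal to zero or one.

### 3.2 Two placements at positive excess

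Let $n=4m\ge8$ and $0<g\le1/2$. Write $\mathsf L$ for the probability $(1-g)/2$ and $\mathsf H$ for $(1+g)/2$. The two placements are the cyclic words

$$\mathrm A=(\mathsf{LLHH})^m,\qquad \mathrm B=\mathsf L^{m+1}\mathsf H^{m+1}(\mathsf{LH})^{m-1}.$$

They contain each type of vertex and each type of edge equally often. Denote their frontiers by $K_{\mathrm A}$ and $K_{\mathrm B}$, and set $1/0=\infty$.

**Theorem 2 (Separation of the placements).** *For $0\le\varepsilon\le1/8$,*

$$\frac9{64}\min\Big\{n,\frac1{g/2+\varepsilon}\Big\}\le K_{\mathrm A}(\varepsilon)\le\min\Big\{n,\frac4{g/2+\varepsilon}\Big\},$$

$$\frac9{1024}\min\Big\{n,\frac1\varepsilon\Big\}\le K_{\mathrm B}(\varepsilon)\le\min\Big\{n,\frac2\varepsilon\Big\}.$$

Hence $K_{\mathrm A}(\varepsilon)=\Theta(\min\{n,1/(g+\varepsilon)\})$ and $K_{\mathrm B}(\varepsilon)=\Theta(\min\{n,1/\varepsilon\})$, uniformly in all parameters. This is Theorem 2 of Anonymous (2026), whose proof gives $8$ in place of $4$ and $3/1024$ in place of $9/1024$.

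For both lower bounds, we cut a path each time its accumulated expected disagreement passes a multiple of $3/8$. Decisions within a piece are strongly correlated, and a small budget allows few pieces. The upper bounds come from Theorem 1 and from independent blocks. Appendix B.3 gives the proof.

## 4 Comparison with the original proofs

Table 1 lists the steps that are replaced. Apart from elementary probability, our argument needs only the characteristic function of the Cauchy distribution.

Table 1: Section numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| Theorem 1, upper bound | Conditioned random maps, a fixed point, verification of the marginals, and an exact two-arc covariance formula bounded on both sides (B.2.2) | Two Markov chains with common endpoints, then (2) |
| Forced correlation | Interpolation in log odds and a differential bound on the variance (B.2.1) | A telescoping sum |
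| Theorem 1, lower bound | Separate short and long cycles, equal cells, and a sum over pairs of cells (B.2.1) | One sign average and one monotone function |
| Theorem 2, lower bounds | Two arguments with tuned block sizes and remainders, one averaged over rotations (B.3.1, B.3.4) | One lemma applied twice |
| Theorem 2, upper bound for A | Random deletions, phases, thinning, a coloring, and a lift (B.3.2, B.3.3) | Theorem 1 and a geometric series |

We retain several ideas from the original paper. These are the strategy of forcing correlation along paths and averaging over signs, the count of pairs separated by an edge, and the independent blocks at positive excess. Its Appendix B.2.3 also contains the Markov chain on a path and the geometric series for equal runs, both used there for special cases. What we add is the antipodal reduction, the telescoping bound of Lemma 3(a), its use in Lemma 4, and the adaptive cuts of Lemma 5.

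## 5 Related work

Formula (1) is the classical upper limit on the correlation of two binary variables (Prentice, 1988; Chaganty & Joe, 2006). Binary chains with product correlations were constructed by Lunn & Davies (1998) and, for unequal marginals, by Jiang et al. (2020, Section 2.3), whose result includes Lemma 3(b). Gluing two distributions along a common marginal is standard (Vorob'ev, 1962). The signs in Lemma 4 form the random telegraph signal (Rice, 1944). The Fourier comparison of exponential kernels at different scales is the mechanism behind a growth bound for the magnitude of metric spaces (Meckes, 2015, Theorem 5.4). Angel & Spinka (2019) study couplings that are nearly optimal for all pairs at once, and Hutchcroft et al. (2026) use independent blocks for local coordination on networks.

## 6 Conclusion

The zero-excess problem on a cycle reduces to the same problem on two paths, and the placement theorem then needs only counting. We do not claim that the constants are sharp. The original construction also bounds the correlation of every individual pair on the cycle. Neither theorem requires this, and we do not reprove it.

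## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been checked by a proof assistant.

## GUIDE TO THE APPENDIX

| Main text | Statement | Appendix |
|---|---|---|
| Section 2 | Inequalities (2) and (3) | A |
| Section 3.1 | Correlation and variance on a path | B.1 |
| Section 3.1 | Theorem 1 | B.2 |
| Section 3.2 | Theorem 2 | B.3 |

## A FACTS FROM SECTION 2

Let $X$ and $Y$ be signed sums of the decisions in $S$ and in $T$. Both $X+Y$ and $X-Y$ are signed sums over $S\cup T$, and

$$\operatorname{Var}(X+Y)+\operatorname{Var}(X-Y)=2\operatorname{Var}X+2\operatorname{Var}Y.$$

Taking $X$ and $Y$ of maximal variance gives the left inequality in (2). Dropping $\operatorname{Var}(X-Y)$ gives the right one. For independent groups the variances add. Inequality (3) follows from $M(S)\le(\sum_{i\in S}\sigma_i)^2$.

Setting $Z_i=\mathbb I\{U\le p_i\}$ for a single uniform $U$ nests every pair. The minimum defining $K(\varepsilon)$ is therefore taken over a nonempty compact set.

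## B PROOFS FOR SECTION 3

### B.1 Nested paths

Consider a path with vertices $1,\dots,r$, placed at points $0\le x_1\le\dots\le x_r$ with $x_{k+1}-x_k=\ell_k$. Its *nested chain* is the Markov chain in which each consecutive pair has the nested distribution with the prescribed marginals.

**Lemma 3 (Correlation along a path).**

*(a) If all consecutive pairs are nested, then $\operatorname{Corr}(Z_i,Z_j)\ge1-2|x_i-x_j|$.*

*(b) In the nested chain, $\operatorname{Corr}(Z_i,Z_j)=e^{-|x_i-x_j|}$.*

*Proof.* (a) Fix $i$, let $E=\{Z_i=1\}$, and set

$$\beta_k=\mathbb P(E\mid Z_k=1)-\mathbb P(E\mid Z_k=0)=\frac{\operatorname{Cov}(Z_i,Z_k)}{v_k}.$$

For events $A\subseteq B$ of positive probability, $\mathbb P(\cdot\mid B)$ is a mixture that gives weight $\mathbb P(A)/\mathbb P(B)$ to $\mathbb P(\cdot\mid A)$. Hence

$$|\mathbb P(E\mid A)-\mathbb P(E\mid B)|\le1-\frac{\mathbb P(A)}{\mathbb P(B)}\le\log\frac{\mathbb P(B)}{\mathbb P(A)}.$$

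Apply this to the nested events $\{Z_k=1\}$ and $\{Z_{k+1}=1\}$, and then to their complements:

$$|\beta_{k+1}-\beta_k|\le\Big|\log\frac{p_{k+1}}{p_k}\Big|+\Big|\log\frac{q_k}{q_{k+1}}\Big|=2\ell_k.$$

The equality holds because the two logarithms have the same sign. Since $\beta_i=1$, summing from $i$ to $j$ gives $\operatorname{Cov}(Z_i,Z_j)\ge v_j(1-2|x_i-x_j|)$. By symmetry this also holds with $v_i$ in place of $v_j$. It therefore holds with $\sigma_i\sigma_j$, which lies between them.

(b) Let $\xi_k=(Z_k-p_k)/\sigma_k$. The conditional mean $\mathbb E[\xi_{k+1}\mid Z_1,\dots,Z_k]$ is a centered function of the binary variable $Z_k$, so it is a multiple of $\xi_k$. By (1) the multiple is $e^{-\ell_k}$. Iterating proves the claim. □

For any vertex set $S$ with positions $x_i\ge0$, and for $\lambda>0$, define

$$F_S(\lambda)=\sum_{i,j\in S}\sigma_i\sigma_je^{-\lambda|x_i-x_j|},\qquad F_S=F_S(1).$$

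The Cauchy characteristic function $e^{-\lambda|x|}=\frac1\pi\int_{\mathbb R}\frac{\lambda}{\lambda^2+t^2}e^{\mathrm itx}\,dt$ gives

$$\lambda F_S(\lambda)=\frac1\pi\int_{\mathbb R}\frac{\lambda^2}{\lambda^2+t^2}\,\Big|\sum_{j\in S}\sigma_je^{\mathrm itx_j}\Big|^2dt. \tag{4}$$

The integrand is nondecreasing in $\lambda$, so $\lambda F_S(\lambda)$ is nondecreasing. Moreover, $|z+w|^2\le2|z|^2+2|w|^2$ shows that $F_{S\cup T}\le2F_S+2F_T$ for disjoint $S$ and $T$.

**Lemma 4 (Variance on a path).** *If all consecutive pairs of a path $S$ are nested, then $M(S)\ge F_S/8$. The nested chain has $M(S)=F_S$.*

*Proof.* Let $N$ be a Poisson process of rate $2$ and put $a_i=(-1)^{N(x_i)}$, so that $\mathbb Ea_ia_j=e^{-4|x_i-x_j|}$. The maximum defining $M(S)$ is at least the average over these signs. By Lemma 3(a),

$$M(S)\ge\sum_{i,j\in S}\sigma_i\sigma_je^{-4|x_i-x_j|}\big(1-2|x_i-x_j|\big)=F_S(4)+2F_S'(4)\ge\frac{F_S(4)}2\ge\frac{F_S(1)}8.$$

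The last two steps use $F_S(4)+4F_S'(4)\ge0$ and $4F_S(4)\ge F_S(1)$, which both follow from the monotonicity of $\lambda F_S(\lambda)$. In the nested chain all correlations are positive by Lemma 3(b), so constant signs attain $M(S)=F_S$. □

### B.2 Proof of Theorem 1

Let $L=\sum_i\ell_i$. Choose $k\in\{1,\dots,n\}$ with

$$\ell_1+\dots+\ell_{k-1}\le L/2\le\ell_1+\dots+\ell_k,$$

and put $S=\{1,\dots,k\}$ and $T=\{k+1,\dots,n\}$. The set $T$ may be empty, in which case $M(T)=F_T=0$.

Give vertex $i$ the position $x_i=d(1,i)$. The triangle inequality gives $d(i,j)\ge|x_i-x_j|$ for all pairs. Each of $S$ and $T$ lies on an arc of length at most $L/2$ starting at vertex $1$. Within either set, therefore, $|x_i-x_j|$ is the distance along that arc and equals $d(i,j)$. Together with (4), this gives

$$F_S+F_T\ \le\ s^2\Psi\ \le\ F_V\ \le\ 2(F_S+F_T). \tag{5}$$

**Lower bound.** At zero excess every edge is nested. By (2), Lemma 4 and (5),

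$$s^2\Lambda\ge M(S)+M(T)\ge\frac{F_S+F_T}8\ge\frac{s^2\Psi}{16}.$$

**Upper bound.** Subdivide edge $(k,k+1)$ by an auxiliary vertex $*$. Choose its log odds between $\eta_k$ and $\eta_{k+1}$ so that the two paths

$$1,2,\dots,k,*\qquad\text{and}\qquad n+1,n,\dots,k+1,*$$

from vertex $1$ to $*$ both have length $L/2$. By Lemma 3(b), the nested chain on either path gives $(Z_1,Z_*)$ the means $p_1,p_*$ and the correlation $e^{-L/2}$. These numbers determine the distribution of a binary pair, so the two chains have the same endpoint distribution.

Draw $(Z_1,Z_*)$ from this distribution. Then draw the interior of each path from its own chain, conditionally on the endpoints. Each path now has the distribution of its nested chain. The pair $(Z_k,Z_{k+1})$ is nested too, because $p_*$ lies between $p_k$ and $p_{k+1}$ and inclusion is transitive. Discarding $Z_*$ thus leaves an implementation with zero excess. By (2), Lemma 4 and (5),

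$$s^2\Lambda\le2M(S)+2M(T)=2(F_S+F_T)\le2s^2\Psi.$$

Since $1\le\Lambda\le n$ always holds, the theorem follows. □

**Probabilities equal to zero or one.** Anonymous (2026) extends the theorem to $\mathbf p\in[0,1]^n$ with $s^2>0$. If some vertices are deterministic, deleting them leaves paths $C$, and the score is defined by $s^2\Psi=\sum_CF_C$. An edge at a deterministic vertex always has zero excess. Lemma 4 and (2) give $K(0)\ge\Psi/8$, and independent nested chains on the paths give $K(0)\le\Psi$.

### B.3 Proof of Theorem 2

In both placements every decision has variance $v=(1-g^2)/4\ge3/16$.

**Lemma 5 (A path with little disagreement).** *Suppose all decisions have the same variance $v\ge3/16$. If some path of $r$ vertices in the cycle has at most $D$ disagreeing edges in expectation, then*

$$\Lambda\ge\frac{9r^2}{64\,n\max\{1,D\}}.$$

*Proof.* Let $t_i\in[0,D]$ be the expected number of disagreeing edges between the start of the path and $i$. By the union bound, $\operatorname{Var}(Z_i-Z_j)\le\mathbb P(Z_i\ne Z_j)\le|t_i-t_j|$. Hence

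$$\operatorname{Cov}(Z_i,Z_j)\ge v-\tfrac12|t_i-t_j|.$$

Group the vertices of the path into intervals according to the value of $\lfloor8t_i/3\rfloor$. The disagreement probabilities of the edges inside an interval $I$ sum to at most $3/8\le2v$. Each such edge separates at most $|I|^2/2$ ordered pairs of $I$. Thus $\sum_{i,j\in I}|t_i-t_j|\le v|I|^2$, and summing the covariances gives $M(I)\ge v|I|^2/2$.

If there are $c$ intervals, then (2) and the Cauchy–Schwarz inequality give

$$nv\Lambda\ge\frac v2\sum_I|I|^2\ge\frac{vr^2}{2c}.$$

Finally, $c\le\lfloor8D/3\rfloor+1$. This is at most $3$ if $D<9/8$, and at most $8D/3+8D/9$ otherwise. So $c\le\frac{32}9\max\{1,D\}$. □

**Lower bounds.** Placement A has $n/2$ mixed edges, so at excess at most $\varepsilon$ its expected number of disagreements is at most $n(g/2+\varepsilon)$. Apply Lemma 5 with this value of $D$ and with $r=n$.

In placement B, take the run $\mathsf L^{m+1}$. On each of its edges the disagreement probability equals the excess, and all other edges have nonnegative excess. Apply Lemma 5 with $D=n\varepsilon$ and $r=m+1\ge n/4$.

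**Upper bounds.** We first show that $K(\varepsilon)\le2/\varepsilon$ for either placement. Let $\varepsilon>0$ and $h=\lceil1/\varepsilon\rceil\le2/\varepsilon$. If $h\ge n$, the bound $\Lambda\le n$ suffices.

Otherwise, cut the cycle into $\lceil n/h\rceil\le2n\varepsilon$ arcs of at most $h$ vertices. Use one uniform variable for each arc, independently across arcs. Edges inside arcs are nested. A cut edge $ij$ with $p_i\le p_j$ has excess $2p_iq_j\le2v_i\le1/2$, so the average excess is at most $\varepsilon$. Independence and (3) give $\Lambda\le h\le2/\varepsilon$. Together with $\Lambda\le n$, this settles B.

Placement A consists of runs of two vertices, and each edge between runs has $e^{-\ell_i}=\rho=(1-g)/(1+g)$. Summing over runs in both directions from a vertex gives

$$\Psi\le2\,(1+2\rho+2\rho^2+\cdots)=2\,\frac{1+\rho}{1-\rho}=\frac2g.$$

Theorem 1 now yields $K_{\mathrm A}(\varepsilon)\le K_{\mathrm A}(0)\le4/g$. Therefore

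$$K_{\mathrm A}(\varepsilon)\le\min\Big\{n,\frac4g,\frac2\varepsilon\Big\}\le\min\Big\{n,\frac4{g/2+\varepsilon}\Big\}.\qquad\square$$
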